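# On the Limits of Error Bounds Based on Higher-Order Distance Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tangential-sphere bound and related bounds on the maximum-likelihood (ML) decoding error probability are computed from the distance spectrum, and their refinements call for the joint spectra of pairs, triples and larger tuples of codewords. This paper shows that, on the exponential scale, these spectra do not suffice to certify the true performance. For every memoryless binary-input output-symmetric channel which is neither noiseless nor useless, we construct two sequences of binary linear codes with equal rates and linear minimum distance. At every order and every joint type, the growth rate of the spectrum of the first is at most that of the second. Nevertheless, the error probability of the first tends to one, while the second has a positive error exponent. Hence a bound which holds for all ensembles, and is expressed through the growth rates of their average spectra, cannot always recover the ML threshold, even if it uses all orders.

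For any fixed order and any rate strictly between the cutoff rate and the capacity, we also construct two sequences of linear codes, with slightly sublinear minimum distance, whose growth rates coincide up to that order. One is reliable, and the other has an equivocation which is linear in the block length. Apart from its endpoints, this range of rates cannot be enlarged.

## 1 Introduction

The error probability of a long binary linear code under ML decoding can rarely be computed, so it is assessed by bounds which need only a coarse description of the code. The usual description is the distance spectrum. It is the input of the tangential-sphere bound (TSB) [11], the bounds of Divsalar [2] and of Shulman and Feder [13], and many other upper bounds surveyed in [12]. These bounds extend to ensembles, and their error exponents are then functions of the growth rate of the average spectrum. The spectrum also underlies lower bounds [1] and recent comparisons between erasure correction and error correction [5, 7].

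The distance spectrum does not describe how the pairwise error events overlap. The added hyper plane bound [16] and the improved TSB [17] account for the overlaps through Hunter's inequality [6]. To remain computable from the spectrum, they replace the true correlation between two codewords by an extreme value, and Twitto and Sason [15] proved that both have the error exponent of the TSB.

A more basic question remains. Suppose that the missing geometric information is supplied, so that for each $k$ one knows, on the exponential scale, how many $k$-tuples of codewords realize each pattern of overlaps. Can one then obtain the true error exponent, or at least the true threshold? The same data determine the exponential behavior of the integer moments from which the replica method extrapolates the ML performance (see, e.g., [14]).

We give two negative answers.

1. *All orders.* A linear code can have smaller spectra than another one at every order and still be strictly worse (Theorem 1). This holds on every memoryless binary-input output-symmetric (MBIOS) channel which is neither noiseless nor useless. Consequently, there is a code sequence with a positive error exponent for which every bound based on growth rates, and valid for all ensembles, is trivial (Corollary 1). If nonlinear codes are admitted, the two enumerators of order $k$ can be made equal within a factor $2^k$, for all $k$ at once (Corollary 2). The gap between the thresholds in this construction is positive but very small.

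2. *A fixed order.* Linear codes whose growth rates agree up to any given order can have thresholds at the capacity limit and arbitrarily near the cutoff-rate limit (Theorem 2). In the worst case, therefore, growth rates of a fixed order certify no better threshold than the union bound. These codes have slightly sublinear minimum distance, and the worse one loses a constant fraction of its bits.

The first construction uses the Cauchy–Schwarz inequality for glued structures, known as reflection positivity in the theory of graph homomorphisms [3]. The new point is that the equivocation violates the corresponding inequality, as we show with three explicit short codes. The second construction plants a repetition-based subcode in a random code. This device is taken from Hassani, Kudekar, Mondelli and Urbanke [4], who use it to separate the erasure channel from other channels. Here we show that the planted subcode can be hidden from all spectra up to a given order. The tuples are counted according to their rank, as in [10].

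Section 2 contains the definitions. Sections 3 and 4 treat the spectra of all orders and of a fixed order, respectively, and Section 5 summarizes the results. The longer proofs are given in the Appendix.

## 2 Preliminaries

### 2.1 Assumptions

Information is measured in nats, and the rate of a code $\mathcal C$ of length $n$ is $\frac1n\ln|\mathcal C|$. A uniformly chosen codeword $X$ is sent over an MBIOS channel $W$, and $Y$ is received. The ML block error probability is $P_{\rm e}(\mathcal C)$, and the equivocation is $H(X|Y)$. The error exponent of a sequence of codes is $\liminf -\frac1n\ln P_{\rm e}$. By symmetry, each coset of a linear code has the error probability and the equivocation of the code itself.

An output of $W$ is equivalent to a hard decision together with a reliability $\vartheta\in[0,1]$. The reliability is independent of the input, and given $\vartheta$ the decision is correct with probability $(1+\vartheta)/2$. We call $W$ *nontrivial* if $0<\mathbb E\vartheta^2<1$, i.e., if it is neither useless nor noiseless. The binary-input additive white Gaussian noise (AWGN) channel is nontrivial at every finite positive signal-to-noise ratio (SNR).

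We write $C$ for the capacity of $W$, $Z$ for its Bhattacharyya constant, and $R_0=\ln\frac{2}{1+Z}$ for its cutoff rate. The conditional entropy of a uniform bit which is sent $d$ times over $W$ is denoted by $h_d$. For a nontrivial channel, $h_2<h_1=\ln2-C$.

### 2.2 Spectra of Higher Order

Write an ordered $k$-tuple of codewords as the rows of a $k\times n$ matrix with columns $x_1,\dots,x_n\in\mathbb F_2^k$. Its *type* $T$ records the number of times $T(v)$ that each $v\in\mathbb F_2^k$ occurs as a column. Let $A_T(\mathcal C)$ be the number of tuples of type $T$. These numbers form the *spectrum of order $k$*. For $w:\mathbb F_2^k\to[0,\infty)$, the corresponding enumerator is

$$\Phi_{\mathcal C}(w)=\sum_{x\in\mathcal C^k}\prod_{i=1}^n w(x_i)=\sum_T A_T(\mathcal C)\prod_v w(v)^{T(v)}. \tag{1}$$

It is multiplicative under the direct sum $\oplus$ of codes.

For a linear code, order one gives the distance spectrum. Order two gives the biweight enumerator [8], which contains the distribution of the correlation coefficients used in [16, 17]. In general, the type of a $k$-tuple determines the joint probability of its $k$ pairwise error events.

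For a sequence of codes, or of ensembles of codes, and a distribution $P$ on $\mathbb F_2^k$, the *growth rate of order $k$* is

$$r_k(P)=\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \frac1n\ln\sum_{T:\ \|T/n-P\|\le\varepsilon}\mathbb E A_T . \tag{2}$$

### 2.3 Spectral Bounds

Consider a sequence of ensembles of binary linear codes whose rates tend to $R$. Let $\delta$ be the lower limit of the smallest relative minimum distance in the ensemble. A *spectral bound* is any function of $W,R,\delta,r_1,r_2,\dots$ which is a lower bound on the exponent of the average error probability for every such sequence with $\delta>0$. A single code is regarded as an ensemble with one member. No monotonicity or computability is assumed.

The exponents of the union bound, the Shulman–Feder bound and the TSB give spectral bounds which use only the first order. Some restriction such as the passage to growth rates is unavoidable, because the exact spectrum of order $\dim\mathcal C$ lists the columns of a generator matrix.

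## 3 The Spectra of All Orders

A *labeled code* is a binary linear code together with a linear map $\sigma$ into a label space. Two labeled codes with the same label space are glued by

$$\mathcal A\circ\mathcal B=\{(a,b)\in\mathcal A\times\mathcal B:\ \sigma(a)=\sigma(b)\}.$$

**Lemma 1.** Let $\mathcal F=\mathcal A\circ\mathcal B$ have length $n$, and let $\mathcal G=(\mathcal A\circ\mathcal A)\oplus(\mathcal B\circ\mathcal B)$, which has length $2n$. For every order $k$, every $w$ and every type $T$,

$$\Phi_{\mathcal F}(w)^2\le\Phi_{\mathcal G}(w),\qquad A_T(\mathcal F)^2\le(n+1)^{2^k}A_{2T}(\mathcal G). \tag{3}$$

In particular, the relative minimum distance of $\mathcal F$ is at least that of $\mathcal G$.

*Proof.* For a $k$-tuple $s$ of labels, let $p(s)$ be the total weight, as in (1), of the tuples in $\mathcal A^k$ with labels $s$. Define $q(s)$ in the same way for $\mathcal B$. The first inequality is

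$$\Big(\sum_s p(s)q(s)\Big)^2\le\sum_s p(s)^2\sum_s q(s)^2 .$$

Next, let $p(s)$ and $q(s)$ count only the tuples of types $T_1$ and $T_2$, respectively. Then $\sum_s p(s)^2\le A_{2T_1}(\mathcal A\circ\mathcal A)$, and similarly for $q$. Hence

$$A_T(\mathcal F)\le\sum_{T_1+T_2=T}\sqrt{A_{2T_1}(\mathcal A\circ\mathcal A)\,A_{2T_2}(\mathcal B\circ\mathcal B)} .$$

The sum has at most $(n+1)^{2^k}$ terms, so another application of the Cauchy–Schwarz inequality gives the second bound. For $k=1$, it shows that a word of weight $h$ in $\mathcal F$ forces a word of weight $2h$ in $\mathcal G$. □

We now define labeled codes for which the mutual information favors $\mathcal G$. The label space is the even-weight subspace of $\mathbb F_2^3$. Take all words $a\in\mathbb F_2^3$ and all even-weight words $b\in\mathbb F_2^6$, with

$$\sigma(a)=(a_2+a_3,\ a_1+a_3,\ a_1+a_2),\qquad \sigma(b)=(b_1+b_2,\ b_3+b_4,\ b_5+b_6). \tag{4}$$

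For an integer $\ell\ge1$, replace each coordinate by $\ell$ coordinates whose sum plays its role. This gives labeled codes $\mathcal A_0$ and $\mathcal B_0$ of lengths $3\ell$ and $6\ell$. Let $I_{AA}$, $I_{AB}$ and $I_{BB}$ be the values of $I(X;Y)$ for $\mathcal A_0\circ\mathcal A_0$, $\mathcal A_0\circ\mathcal B_0$ and $\mathcal B_0\circ\mathcal B_0$.

**Lemma 2.** For every nontrivial MBIOS channel and all sufficiently large $\ell$,

$$I_{AA}+I_{BB}>2I_{AB}.$$

*Proof.* See Appendix A.1. □

The next lemma adds parity checks while keeping the two halves of a glued code identical, as Lemma 1 requires.

**Lemma 3.** Let $W$ be nontrivial, let $\ell$ be sufficiently large, and let $0<\varepsilon\le1$. Let $\mathcal X_0$ be $\mathcal A_0$ or $\mathcal B_0$, and let $I$ be $I_{AA}$ or $I_{BB}$ accordingly. For all large $N$, there is a linear subcode $\mathcal X_N\subset\mathcal X_0^{\oplus N}$, labeled block by block, such that all $4^N$ labels occur,

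$$\ln|\mathcal X_N\circ\mathcal X_N|=N(I-2\varepsilon)+O(1),$$

and $P_{\rm e}(\mathcal X_N\circ\mathcal X_N)$ decays exponentially in $N$.

*Proof.* See Appendix A.2. □

**Theorem 1. (Smaller spectra of all orders do not imply better performance)** Let $W$ be a nontrivial MBIOS channel. There are sequences of binary linear codes $\mathcal F_N$ and $\mathcal G_N$, of lengths $n=9\ell N$ and $2n$ for a fixed $\ell$, with the following properties.

1. The two codes have equal rates, and their relative minimum distances are bounded away from zero. The limiting rate is below $C$ and can be chosen arbitrarily close to it.
2. The inequalities (3) hold for every $N$ and every order $k$. In particular, $r_k^{\mathcal F}(P)\le r_k^{\mathcal G}(P)$ for all $k$ and $P$.
3. On $W$, the sequence $\mathcal G_N$ has a positive error exponent, whereas $P_{\rm e}(\mathcal F_N)\to1$.

*Proof.* Fix $\ell$ large enough for Lemmas 2 and 3, and put $\varepsilon=(I_{AA}+I_{BB}-2I_{AB})/8>0$. The code $\mathcal K=\mathcal A_0\circ\mathcal B_0$ has three parity checks, so $I_{AB}\ge9\ell C-3\ln2$. Since $I_{AA}+I_{BB}\le18\ell C$, we have $\varepsilon<1$. Take $\mathcal A_N$ and $\mathcal B_N$ from Lemma 3, and set

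$$\mathcal F_N=\mathcal A_N\circ\mathcal B_N,\qquad \mathcal G_N=(\mathcal A_N\circ\mathcal A_N)\oplus(\mathcal B_N\circ\mathcal B_N).$$

Property 2 follows from Lemma 1, since the number of types of a given order is polynomial in $n$.

All labels occur, so $|\mathcal F_N|=4^{-N}|\mathcal A_N||\mathcal B_N|$ and $|\mathcal G_N|=|\mathcal F_N|^2$. The rates are therefore equal, and

$$\ln|\mathcal F_N|=N\Big(\frac{I_{AA}+I_{BB}}2-2\varepsilon\Big)+O(1)=N(I_{AB}+2\varepsilon)+O(1). \tag{5}$$

The limiting rate lies strictly between $C-\frac{\ln2}{3\ell}$ and $C$.

By Lemma 3, $\mathcal G_N$ has a positive error exponent. A linear code of minimum distance $d_{\min}$ satisfies $P_{\rm e}\ge\frac14Z^{2d_{\min}}$, and $Z>0$. Thus $\mathcal G_N$ has linear minimum distance, and by Lemma 1 so does $\mathcal F_N$.

Finally, $\mathcal F_N\subset\mathcal K^{\oplus N}$. Let $Q$ be the output law for a uniform word of $\mathcal K$. When $x\in\mathcal K$ is sent, the variable $\ln\frac{W(Y|x)}{Q(Y)}$ has mean $I_{AB}$, and its law does not depend on $x$. If $S_N$ is the sum of $N$ independent copies of it, a change of measure to $Q^N$ on the decoding regions gives

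$$1-P_{\rm e}(\mathcal F_N)\le\Pr\big(S_N>N(I_{AB}+\varepsilon)\big)+\frac{e^{N(I_{AB}+\varepsilon)}}{|\mathcal F_N|}.$$

Both terms tend to zero, by the law of large numbers and (5). □

**Corollary 1.** For every nontrivial MBIOS channel, there is a sequence of binary linear codes with a positive error exponent for which no spectral bound is positive.

*Proof.* The codes $\mathcal G_N$ and $\mathcal F_{2N}$ have the same length. Consider the ensemble which selects each of them with probability $\frac12$. By Theorem 1 and Lemma 1, this sequence of ensembles has the same $R$, $\delta$ and $r_1,r_2,\dots$ as the sequence $\mathcal G_N$. Its average error probability tends to $\frac12$. A spectral bound takes the same value on both sequences, so this value is not positive. □

For codes which need not be linear, the comparison can be made two-sided without using an ensemble.

**Corollary 2.** For every nontrivial MBIOS channel, there are binary codes $\mathcal U_N\subset\mathcal U_N'$, not required to be linear, with linear minimum distance and $|\mathcal U_N'|=2|\mathcal U_N|$, such that for every order $k$ and every $w$

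$$\Phi_{\mathcal U_N}(w)\le\Phi_{\mathcal U_N'}(w)\le2^k\,\Phi_{\mathcal U_N}(w).$$

The sequence $\mathcal U_N$ has a positive error exponent, and $P_{\rm e}(\mathcal U_N')\ge\frac12-o(1)$.

*Proof.* A half-word consists of a tag bit repeated $N$ times, followed by $(a,b)\in\mathcal A_N\times\mathcal B_N$. Its label is $(\sigma(a),\sigma(b))$ if the tag is 0, and $(\sigma(b),\sigma(a))$ if the tag is 1. Let $\mathcal U_N'$ consist of all pairs of half-words with equal labels, and let $\mathcal U_N$ consist of those pairs which also have equal tags.

Up to the tags and the order of the coordinates, $\mathcal U_N$ is made of two copies of $\mathcal G_N$, and the rest of $\mathcal U_N'$ is made of two copies of $\mathcal F_N\oplus\mathcal F_N$. All four have the same size. The tags can be decoded with exponentially small error probability, so the claims on distance and performance follow from Theorem 1.

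Let $p(s,\tau)$ be the total weight of the $k$-tuples of half-words with labels $s$ and tags $\tau\in\{0,1\}^k$. The two enumerators are $\sum_s\sum_\tau p(s,\tau)^2$ and $\sum_s\big(\sum_\tau p(s,\tau)\big)^2$. The ratio of the second to the first is between 1 and $2^k$. □

**Remark 1.** On the AWGN channel, $I_{AB}$ is continuous in the SNR. The codes $\mathcal F_N$ therefore fail also at a slightly higher SNR, and the two ML thresholds are strictly different.

**Remark 2.** Suppose that the zero word is sent over the AWGN channel, and let $S=\sum_{c\in\mathcal C}W(Y|c)/W(Y|0)$. Each integer moment $\mathbb ES^k$ has the form (1), while $\mathbb E\ln S=H(X|Y)$. The codes $\mathcal F_N\oplus\mathcal F_N$ and $\mathcal G_N$ have the same length and dimension. Every positive integer moment of $S$ for the first is at most that for the second. Yet, by (5) and Fano's inequality, $\mathbb E\ln S$ is linear in $n$ for the first and tends to zero for the second.

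## 4 The Spectra of a Fixed Order

When the order is bounded, equality of the growth rates can be achieved by individual linear codes, and the gap in performance becomes large. Fix an order $k$, a nontrivial channel $W$ and a rate $R_0<R<\ln2$. Put

$$\alpha=\tfrac12e^{R},\qquad z=\tfrac1\alpha-1,$$

so that $0<z<Z<1$. By Chernoff's theorem, a bit repeated $d$ times has error probability $Z^{d(1+o(1))}$, and $h_d$ is at least this probability. We can therefore fix $d$ such that

$$4^k\Big(\frac{1+z}2\Big)^d\le1,\qquad \beta\triangleq4^kz^d<h_d. \tag{6}$$

Let $L$ be a multiple of $d$. Let $\mathcal P_0$ be the code of length $L/d$ defined by $\lceil\frac Ld\log_2(1+\beta)\rceil$ independent, uniformly chosen parity checks of even weight. We consider two choices of a planted code $\mathcal P$ of length $L$:

- In the *good case*, $\mathcal P$ consists of the all-zero word and the all-one word.
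- In the *bad case*, $\mathcal P$ is obtained by repeating each coordinate of $\mathcal P_0$ exactly $d$ times.

In either case, let $\mathcal D_L\supset\mathcal P$ be defined by $m=\lceil L\log_2\frac1\alpha\rceil$ independent parity checks, chosen uniformly from $\mathcal P^\perp$.

For $w:\mathbb F_2^j\to(0,\infty)$, write $w(U)=\sum_{v\in U}w(v)$ and define

$$\Lambda(w)=\max_U\ \alpha^{\dim U}w(U), \tag{7}$$

where $U$ ranges over the affine subspaces of $\mathbb F_2^j$.

**Lemma 4.** In both cases, with probability one, $\frac1L\ln\Phi_{\mathcal D_L}(w)\to\ln\Lambda(w)$ for all positive $w$ of all orders $j\le k$.

*Proof.* See Appendix A.3. □

The spectra of the two blocks still differ at low weights. A direct sum of many blocks removes this difference.

**Lemma 5.** Let $\mathcal D_L$ be linear codes which contain the all-one word and satisfy the conclusion of Lemma 4. If $J=J(L)\to\infty$, then the growth rates of $\mathcal D_L^{\oplus J}$ are

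$$r_j(P)=\inf_{w>0}\Big\{\ln\Lambda(w)-\sum_vP(v)\ln w(v)\Big\},\qquad j\le k. \tag{8}$$

The same values are obtained with a lower limit in (2).

*Proof.* See Appendix A.4. □

**Theorem 2. (Growth rates of a fixed order do not decide reliability between the cutoff rate and the capacity)** Let $k\ge1$, let $W$ be a nontrivial MBIOS channel, and let $R_0<R<\ln2$. Let $J=J(L)\le L$ tend to infinity arbitrarily slowly. There are constants $\delta_0,\gamma>0$, depending on $k$, $R$ and $W$, and sequences of binary linear codes $\mathcal G_L$ and $\mathcal F_L$ of length $n=JL$, such that:

1. Their rates tend to $R$, and their minimum distances are at least $\delta_0n/J$.
2. Their growth rates of orders $1,\dots,k$ coincide and are given by (8).
3. $P_{\rm e}(\mathcal G_L)\to0$ on every MBIOS channel whose capacity exceeds $R$.
4. On $W$, $P_{\rm e}(\mathcal F_L)\to1$, and the equivocation of $\mathcal F_L$ is at least $\gamma n$.

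*Proof.* Let $\mathcal G_L$ and $\mathcal F_L$ be $\mathcal D_L^{\oplus J}$ in the good and bad cases, respectively. We show that the claims hold with probability one, after finitely many values of $L$ are discarded.

Lemma 4 with $j=1$ and $w\equiv1$ shows that the rates tend to $R$. A word outside $\mathcal P$ lies in $\mathcal D_L$ with probability at most $\alpha^L$, and a nonconstant word lies in $\mathcal P_0$ with probability at most $(1+\beta)^{-L/d}$. The union bound and the Borel–Cantelli lemma give a minimum distance of at least $\delta_0L$ for some $\delta_0>0$. This proves Property 1, and Lemma 5 gives Property 2.

In the good case, the distance spectrum of $\mathcal D_L$ satisfies $\mathbb EA_h\le\binom Lh\alpha^L$ for $0<h<L$. By Markov's inequality and the Borel–Cantelli lemma, eventually $A_h\le L^3\binom Lh\alpha^L$ for all these $h$. We use the Shulman–Feder bound [13] in the form of [9, Theorem 1], with the all-one word treated separately. It states that a linear code with $M$ words satisfies

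$$P_{\rm e}\le Z^L+\exp\Big\{-LE_{\rm r}\Big(\frac{\ln(M\kappa)}L\Big)\Big\},\qquad \kappa=\max_{0<h<L}\frac{2^LA_h}{(M-1)\binom Lh},$$

where $Z$ and the random coding exponent $E_{\rm r}$ refer to the channel in use. Here $\frac1L\ln(M\kappa)\le R+o(1)$. So $P_{\rm e}(\mathcal D_L)$ is exponentially small in $L$ whenever the capacity exceeds $R$, and Property 3 follows from $J\le L$.

In the bad case, revealing the coset of $\mathcal P$ can only decrease the equivocation. For one block, this gives

$$H(X|Y)\ge\ln|\mathcal P_0|-\frac Ld(\ln2-h_d)\ge\frac Ld\big(h_d-\ln(1+\beta)\big)-\ln2 .$$

By (6), this is at least $\gamma L$ for some $\gamma>0$. The equivocation is additive over the blocks. By Fano's inequality, each block is decoded incorrectly with probability bounded away from zero. The $J$ blocks are independent, so $P_{\rm e}(\mathcal F_L)\to1$. □

**Remark 3.** For $R_0<R<C$, Theorem 2 gives both behaviors on the same channel. This range is the largest possible, apart from its endpoints. If $R>C$, no code is reliable. If $R<R_0$, then $Z<z$, and the choice $w=(1,z)$ in (8) shows that every sequence of linear codes with these growth rates has $\sum_hA_hZ^h=e^{o(n)}$. It then follows that

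$$H(X|Y)\le2\,\mathbb E\ln\sum_c\sqrt{\frac{W(Y|c)}{W(Y|0)}}\le2\ln\sum_hA_hZ^h=o(n).$$

Thus the sharpness concerns the common growth rates (8): the cutoff-rate limit and the capacity limit are exactly the extreme thresholds, for vanishing equivocation per symbol, which they permit. For rate one-half bit per channel use on the AWGN channel, these limits are $E_{\rm b}/N_0\approx2.46$ dB and $0.19$ dB.

## 5 Summary and Conclusions

It was shown in [15] that two second-order refinements of the TSB leave its error exponent unchanged. The present results concern all bounds which are built on the growth rates of joint spectra. Such bounds may improve on the TSB, but no bound of this kind which is valid for all ensembles is tight for every code, even when all orders are available. At each fixed order, there are capacity-achieving linear codes for which the growth rates certify only the threshold of the union bound. Bounds which exploit subexponential details of the spectra, or information about individual codewords, are outside the scope of these statements.

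The two theorems have different limitations. Theorem 1 covers all orders and codes of linear minimum distance, but its gap is very small, and for individual linear codes it gives an inequality between the growth rates. Theorem 2 gives equality and a large gap, but its constant $\gamma$ tends to zero as $k$ grows, and it separates thresholds rather than error exponents. Its range of rates is optimal for the growth rates (8), and this is the only sense in which the sharpness stated in the abstract is claimed. It remains open whether two sequences of individual linear codes can have equal growth rates at all orders and different limiting equivocations per symbol.

## Appendix

### A.1 Proof of Lemma 2

Let $\mathcal K$ be one of the three glued codes obtained from (4) with $\ell=1$. For a vector $\theta$ of reliabilities, put

$$f(y)=\sum_{\xi\in\mathcal K^\perp}\ \prod_{i:\,\xi_i=1}\theta_iy_i,\qquad D(\theta)=\mathbb E_y[f\ln f],$$

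where the $y_i$ are independent uniform signs. Given $\theta$, the function $f$ is the density of the hard decisions with respect to the uniform law.

For general $\ell$, the density has the same form, with $\theta_i$ and $y_i$ replaced by products over groups of $\ell$ coordinates. The mutual information is therefore the length times $C$, minus $\mathbb ED(\theta)$, where the $\theta_i$ are independent and

$$\mathbb E\theta_i^2=t\triangleq(\mathbb E\vartheta^2)^\ell,\qquad \mathbb E\theta_i^4=t\eta^\ell,\qquad \eta\triangleq\frac{\mathbb E\vartheta^4}{\mathbb E\vartheta^2}.$$

Note that $t\to0$ as $\ell\to\infty$. Writing $D_{AA},D_{AB},D_{BB}$ for the three expectations, we have to show that $2D_{AB}>D_{AA}+D_{BB}$.

*Expansion over sets of coordinates.* Let $\theta_{S'}$ agree with $\theta$ on $S'$ and vanish elsewhere, and set

$$\Delta_S(\theta)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}D(\theta_{S'}).$$

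Then $D=\sum_S\Delta_S$. We claim that, for an absolute constant $c$,

$$|\Delta_S(\theta)|\le c\prod_{i\in S}\theta_i^2. \tag{A.1}$$

Let $S_0=\{i\in S:\theta_i\le\frac1{30}\}$, and hold the other reliabilities fixed. In each term $D(\theta_{S'})$, factor $f=f_1f_0$. Here $f_1\in[0,16]$ is obtained by setting the reliabilities in $S_0$ to zero. Where $f_1>0$, the factor $f_0$ is the average of $\prod_{i\in S'\cap S_0}(1+\theta_iy_i(-1)^{x_i})$ under the posterior law of the codeword $x$ given the outputs in $S'\setminus S_0$. Where $f_1=0$, also $f=0$.

For complex $|\theta_i|\le\frac1{30}$, $i\in S_0$, we have $|f_0-1|\le(31/30)^{12}-1<\frac12$. Thus $\Delta_S$ is analytic on this polydisc and is bounded there by an absolute constant. It is even in each $\theta_i$ and vanishes at $\theta_i=0$. The maximum principle bounds it by a constant times $\prod_{i\in S_0}|30\theta_i|^2$. The remaining reliabilities exceed $\frac1{30}$, and (A.1) follows.

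Consequently, the sets with $|S|\ge7$ contribute $O(t^7)$ to $\mathbb ED$. Also, $\Delta_S=0$ unless $S$ is a union of supports of dual codewords. From (4), the weight enumerators of the three dual codes are

$$AA:\ 1+3u^4,\qquad AB:\ 1+3u^4+4u^6,\qquad BB:\ 1+3u^4+8u^6+3u^8+u^{12}.$$

Two distinct nonzero dual words $\xi,\xi'$ together cover $\frac12(|\xi|+|\xi'|+|\xi+\xi'|)$ coordinates. In the cases $AB$ and $BB$, the three words of weight 4 are linearly independent, so this number is at least 7. In the case $AA$, they sum to zero and cover all six coordinates.

Let $\psi_j$ be the value of $\mathbb ED$ for a single parity check of weight $j$, and let $\Delta$ be the term of the full coordinate set in the case $AA$. We obtain

$$D_{AA}=3\psi_4+\mathbb E\Delta,\qquad D_{AB}=3\psi_4+4\psi_6+O(t^7),\qquad D_{BB}=3\psi_4+8\psi_6+O(t^7),$$

and hence

$$2D_{AB}-D_{AA}-D_{BB}=-\mathbb E\Delta+O(t^7). \tag{A.2}$$

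*The sign of $\Delta$.* In the case $AA$, put $s_i=\theta_iy_i\theta_{i+3}y_{i+3}$ for $i=1,2,3$. Then $f=1+s_1s_2+s_1s_3+s_2s_3$. Define

$$g=\prod_{i<j}(1+s_is_j)=f+s_1s_2s_3(s_1+s_2+s_3)+\Pi,\qquad \Pi=\prod_{i=1}^6\theta_i^2 .$$

The three terms of the weight-4 checks are $\mathbb E_y[f\ln(1+s_is_j)]$. Therefore $-\Delta=\mathbb E_y[f\ln(g/f)]$.

If all $\theta_i\le\frac1{30}$, then $f\ln(g/f)=(g-f)+O((g-f)^2)$. Since $\mathbb E_y(g-f)=\Pi$ and $(g-f)^2=O(\Pi\max_i\theta_i^2)$, this gives

$$-\Delta=\Pi+O\Big(\Pi\sum_i\theta_i^2\Big).$$

If some $\theta_i>\frac1{30}$, the same estimate follows from (A.1). Taking expectations yields $-\mathbb E\Delta=t^6(1+O(\eta^\ell))$, which is $t^6(1+o(1))$ when $\eta<1$.

If $\eta=1$, every reliability is 0 or 1. Then $-\Delta=3\ln2-2\ln2$ when all six reliabilities equal 1, and $\Delta=0$ otherwise. So $-\mathbb E\Delta=t^6\ln2$. In both cases, (A.2) is positive for large $\ell$. □

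### A.2 Proof of Lemma 3

Let $\lambda\in\{3\ell,6\ell\}$ be the length of $\mathcal X_0$. Let $X=(a,a')$ be uniform on $\mathcal K=\mathcal X_0\circ\mathcal X_0$, and put

$$h=H(X|Y)=(2\dim\mathcal X_0-2)\ln2-I.$$

We first show that, for large $\ell$,

$$H(X|Y,\pi X)\le h/2\quad\text{for each of the maps }\ \pi X=a,\ \ a',\ \ a+a'. \tag{A.3}$$

We have $H(a|a',Y)\le H(a|Y)=H(a'|Y)$, and the first and last quantities add up to $h$. By symmetry, this proves the first two cases.

The dual distance of $\mathcal K$ exceeds 2, so each pair $(a_i,a_i')$ is uniform. Given $a+a'$, each bit of $a$ is observed twice, and hence $H(X|Y,a+a')\le\lambda h_2$. On the other hand, $\mathcal K$ has at most four parity checks, so $h\ge2\lambda h_1-4\ln2$. Since $h_2<h_1$, the third case holds for large $\ell$.

Let $G$ be a uniformly chosen binary matrix with $\lambda N$ columns and $m=\lceil N(h/2+\varepsilon)/\ln2\rceil$ rows, and let $\mathcal X_N=\mathcal X_0^{\oplus N}\cap\ker G$. The words of $\mathcal X_0^{\oplus N}$ with label zero form a space of dimension $N(\dim\mathcal X_0-2)$, which exceeds $m$ by

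$$N\Big(\frac{I/2-\varepsilon}{\ln2}-1\Big)+O(1).$$

Because $I\ge2\lambda C-4\ln2$, this excess grows linearly in $N$ for large $\ell$. With probability tending to one, $G$ therefore maps that space onto $\mathbb F_2^m$. In this event all labels occur in $\mathcal X_N$, and $\mathcal X_N\circ\mathcal X_N$ has the stated size.

Now send a uniform word $X=(a,a')$ of $\mathcal K^{\oplus N}$, and give the decoder $(Ga,Ga')$. Call a word $x$ typical for $Y$ if

$$\Pr(x|Y)\ge e^{-N(h+\varepsilon/2)},\qquad \Pr(x|Y,\pi x)\ge e^{-N(h/2+\varepsilon/2)}$$

for all three maps $\pi$. These posterior probabilities do not involve $G$. For the transmitted word, their negative logarithms are sums of $N$ independent, identically distributed variables, each with exponential moment at most $|\mathcal K|$. By (A.3) and the Chernoff bound, $X$ is typical except with exponentially small probability.

The decoder looks for a typical word with the given syndromes. Let a competitor differ from $X$ by $(u,u')\ne0$. There are two possibilities.

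- If $u$ and $u'$ are linearly independent, the syndromes agree with probability $2^{-2m}$. There are at most $e^{N(h+\varepsilon/2)}$ typical competitors.
- Otherwise, one of the maps $\pi$ annihilates $(u,u')$, and the syndromes agree with probability $2^{-m}$. There are at most $3e^{N(h/2+\varepsilon/2)}$ typical competitors of this kind.

The error probability, averaged over $G$, is therefore exponentially small. Given the syndromes, $X$ is uniform on a coset of $\mathcal X_N\circ\mathcal X_N$, so the ML error probability of this code is no larger than that of our decoder. By Markov's inequality, some $G$ has all the required properties. □

### A.3 Proof of Lemma 4

In this section, $c_1,c_2$ are constants which depend only on $k$.

*First moment.* Let $j\le2k$. For $q:\mathbb F_2^j\to[0,\infty)$, put

$$\|q\|=\max\Big\{\max_vq(v),\ \frac1{1+\beta}\sum_vq(v)\Big\}.$$

If the columns of a matrix have affine span $U$, then its rows have rank $\dim U$ modulo the all-one word. They all lie in $\mathcal P_0$ with probability at most $(1+\beta)^{-(L/d)\dim U}$. In the bad case, this gives

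$$\mathbb E\,\Phi_{\mathcal P}(w)=\mathbb E\,\Phi_{\mathcal P_0}(w^d)\le\sum_U\Big(\frac{\sum_{v\in U}w(v)^d}{(1+\beta)^{\dim U}}\Big)^{L/d}\le c_1\|w^d\|^{L/d}. \tag{A.4}$$

The final bound also holds in the good case, where $\mathcal P$ is smaller.

For each subspace $V\subset\mathbb F_2^j$, choose a linear surjection $\pi_V:\mathbb F_2^j\to\mathbb F_2^{j-\dim V}$ with kernel $V$, and set

$$w_V(u)=\alpha^{\dim V}\,w(\pi_V^{-1}u).$$

Associate with a $j\times L$ matrix $x$ the subspace $V=\{\xi:\xi^{\mathsf T}x\in\mathcal P\}^\perp$. The rows of $\pi_Vx$ lie in $\mathcal P$. Given $\mathcal P$, all rows of $x$ lie in $\mathcal D_L$ with probability $2^{-m\dim V}$. Summing over $V$, and using $2^{-m}\le\alpha^L$ and (A.4), we obtain

$$\mu\le\mathbb E\,\Phi_{\mathcal D_L}(w)\le\mu+c_1\sum_{V\ne\mathbb F_2^j}\|w_V^d\|^{L/d},\qquad \mu\triangleq2^{-jm}\,w(\mathbb F_2^j)^L. \tag{A.5}$$

Normalize $w$ so that $\Lambda(w)=1$. Every value of $w_V$ is then at most 1. The union of two distinct cosets of $V$ is an affine subspace of dimension $\dim V+1$, so any two values of $w_V$ add up to at most $1/\alpha=1+z$.

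Let $u$ be the second largest value of $w_V$. If $u\le z$, then $\sum w_V^d\le1+(4^k-1)z^d$. Otherwise $z<u\le\frac{1+z}2$, and

$$\sum w_V^d\le(1+z-u)^d+(4^k-1)u^d .$$

This expression is convex in $u$. By (6), it is at most $1+(4^k-1)z^d$ at both endpoints. In all cases, therefore, $\sum w_V^d<1+\beta$, and

$$\|w_V^d\|\le1,\quad\text{with strict inequality if }\max w_V<1. \tag{A.6}$$

It follows from (A.5) that $\mathbb E\,\Phi_{\mathcal D_L}(w)\le c_2$. Markov's inequality and the Borel–Cantelli lemma give $\limsup\frac1L\ln\Phi_{\mathcal D_L}(w)\le0$ with probability one.

*Second moment.* Let $j\le k$ and $\Lambda(w)=1$. Choose a maximizer $U$ in (7) of the smallest dimension. If $U$ is a point, the matrix whose columns all equal this point shows that $\Phi_{\mathcal D_L}(w)\ge1$.

Otherwise, keep only the matrices whose columns lie in $U$. Adding the all-one word to rows and applying invertible row operations preserve $\mathcal D_L^j$. After reducing $j$, we may therefore assume that $U=\mathbb F_2^j$, and that $\alpha^{\dim U'}w(U')<1$ for every proper affine subspace $U'$. In this situation, $\mu\ge2^{-j}$.

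The product weight $w\otimes w$ on $\mathbb F_2^{2j}$ has the same strictness property. Indeed, let an affine subspace $U'$ have projection $U_1$ on the first factor and fibers $U_v$, $v\in U_1$. Then

$$\alpha^{\dim U'}(w\otimes w)(U')=\alpha^{\dim U_1}\sum_{v\in U_1}w(v)\,\alpha^{\dim U_v}w(U_v).$$

If $U'$ is proper, then its projection or its fibers are proper, and this quantity is smaller than 1.

Since $\Phi_{\mathcal D_L}(w)^2=\Phi_{\mathcal D_L}(w\otimes w)$, we can apply (A.5) and (A.6) at order $2j$ to get

$$\mathbb E\,\Phi_{\mathcal D_L}(w)^2\le\mu^2+e^{-\Omega(L)}.$$

The mean is at least $\mu$, so the variance is exponentially small. By Chebyshev's inequality and the Borel–Cantelli lemma, with probability one $\Phi_{\mathcal D_L}(w)\ge\mu/2$ for all large $L$.

This proves the convergence for each fixed $w$, and thus for a countable dense set of weights simultaneously. The functions $\frac1L\ln\Phi_{\mathcal D_L}(w)$ and $\ln\Lambda(w)$ are 1-Lipschitz in $\ln w$ for the maximum norm. The convergence therefore extends to all positive $w$, uniformly on compact sets. □

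### A.4 Proof of Lemma 5

Fix $j\le k$. For $u:\mathbb F_2^j\to\mathbb R$, write

$$\varphi_L(u)=\frac1L\ln\Phi_{\mathcal D_L}(e^u),\qquad \rho_L(P)=\inf_u\{\varphi_L(u)-\langle P,u\rangle\}.$$

With $n=JL$, multiplicativity of the enumerator gives $A_T(\mathcal D_L^{\oplus J})\le e^{n\rho_L(T/n)}$.

For the opposite direction, consider the upper concave envelope of the points $(T/L,\frac1L\ln A_T(\mathcal D_L))$ with $A_T>0$. It is defined on the whole simplex, since every matrix with identical columns is a tuple of codewords. There are at most $(L+1)^{2^j}$ types, so by convex duality this envelope differs from $\rho_L$ by $O(\frac{\ln L}L)$, uniformly in $P$.

By Carathéodory's theorem, each point of the envelope is a mixture of at most $2^j+1$ of the original points. Assign their types to the $J$ blocks in the corresponding proportions, rounded to multiples of $1/J$. This yields at least $e^{n(\rho_L(P)-o(1))}$ tuples whose normalized type is within $O(1/J)$ of $P$.

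It remains to pass to the limit in $L$. Let $\mathcal N$ be the intersection of the simplex with a closed ball of positive radius centered in it. By the minimax theorem,

$$\max_{P\in\mathcal N}\rho_L(P)=\inf_u\ \max_{P\in\mathcal N}\{\varphi_L(u)-\langle P,u\rangle\}.$$

The function minimized on the right is unchanged when a constant is added to $u$, and it is at most $j\ln2$ at $u=0$. The set $\mathcal N$ contains a strictly positive distribution $P^\circ$, and $\varphi_L(u)\ge\max u$. The function is therefore at least $(\min P^\circ)(\max u-\min u)$.

Hence the infimum can be restricted to a compact set which does not depend on $L$. On this set, $\varphi_L(u)\to\ln\Lambda(e^u)$ uniformly. Thus $\max_{\mathcal N}\rho_L$ converges to the maximum over $\mathcal N$ of the right side of (8). That expression is upper semicontinuous in $P$, and letting the radius of the ball tend to zero completes the proof. □

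## References

[1] A. Barg and A. McGregor, "Distance distribution of binary codes and the error probability of decoding," *IEEE Trans. on Information Theory*, vol. 51, no. 12, 2005.

[2] D. Divsalar, "A simple tight bound on error probability of block codes with application to turbo codes," *TMO Progress Report 42-139*, JPL, 1999.

[3] M. Freedman, L. Lovász and A. Schrijver, "Reflection positivity, rank connectivity, and homomorphism of graphs," *Journal of the American Mathematical Society*, vol. 20, pp. 37–51, 2007.

[4] H. Hassani, S. Kudekar, M. Mondelli and R. Urbanke, "A sharp Bhattacharyya entropy inequality for binary linear codes," arXiv:2612.21208, 2026.

[5] J. Hązła, A. Samorodnitsky and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," *Proceedings of the ACM Symposium on Theory of Computing*, 2021.

[6] D. Hunter, "An upper bound for the probability of a union," *Journal of Applied Probability*, vol. 13, pp. 597–603, 1976.

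[7] D. Kougang-Yombi and J. Hązła, "Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance," arXiv:2604.02994, 2026.

[8] F. J. MacWilliams, C. L. Mallows and N. J. A. Sloane, "Generalizations of Gleason's theorem on weight enumerators of self-dual codes," *IEEE Trans. on Information Theory*, vol. 18, no. 6, 1972.

[9] G. Miller and D. Burshtein, "Bounds on the maximum-likelihood decoding error probability of low-density parity-check codes," *IEEE Trans. on Information Theory*, vol. 47, no. 7, 2001.

[10] J. Mosheiff, N. Resch, N. Ron-Zewi, S. Silas and M. Wootters, "LDPC codes achieve list decoding capacity," *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2020.

[11] G. Poltyrev, "Bounds on the decoding error probability of binary linear codes via their spectra," *IEEE Trans. on Information Theory*, vol. 40, no. 4, pp. 1284–1292, 1994.

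[12] I. Sason and S. Shamai, "Performance analysis of linear codes under maximum-likelihood decoding: a tutorial," *Foundations and Trends in Communications and Information Theory*, vol. 3, no. 1–2, pp. 1–222, 2006.

[13] N. Shulman and M. Feder, "Random coding techniques for nonrandom codes," *IEEE Trans. on Information Theory*, vol. 45, no. 6, pp. 2101–2104, 1999.

[14] N. S. Skantzos, J. van Mourik, D. Saad and Y. Kabashima, "Average and reliability error exponents in low-density parity-check codes," arXiv:cond-mat/0304520, 2003.

[15] M. Twitto and I. Sason, "On the error exponents of some improved tangential-sphere bounds," arXiv:cs/0607004, 2006.

[16] S. Yousefi and A. K. Khandani, "A new upper bound on the ML decoding error probability of linear binary block codes in AWGN interference," *IEEE Trans. on Information Theory*, vol. 50, no. 12, pp. 3026–3036, 2004.

[17] S. Yousefi and A. Mehrabian, "Improved tangential-sphere bound on the ML decoding error probability of linear binary block codes in AWGN interference," *Proceedings of the Conference on Information Sciences and Systems*, 2005.
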